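\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{url}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\Pf}{P_{\mathrm{f}}}

\begin{document}

\title{A Short Proof That Partitioned Linear Codes Achieve the Capacity of the Binary Defect and Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the binary defect and erasure channel (BDEC), each memory cell is independently stuck with probability $\beta$, and a cell that is not stuck is erased with probability $\alpha$. The encoder knows the defects and the decoder knows the erasure locations. A theorem of Kim and Vijaya Kumar states that, with suitable generator matrices, the capacity $(1-\alpha)(1-\beta)$ is achieved by solving one linear system at the encoder and one at the decoder. We prove it by a single union bound on a single random matrix. The estimate is the classical one for random linear equations, and the proof needs no weight distributions, no dual codes, and no earlier coding theorem. It covers all messages, stuck-at values, and choices of solution simultaneously, and it gives a finite-length bound that decays exponentially at every fixed rate below capacity. We also show that the equality of failure probabilities for erasures and defects, which holds for dual codes, does not follow from equality of weight distributions.
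\end{abstract}

\section{Introduction}

Two classical models of unreliable bits differ in who knows where the damage is. In the binary erasure channel (BEC) of Elias \cite{Elias}, each bit is lost with probability $\alpha$, and the \emph{decoder} sees which bits are missing. In the binary defect channel (BDC) of Kuznetsov and Tsybakov \cite{KT}, each memory cell is stuck with probability $\beta$, at 0 or 1 with equal probability, and only the \emph{encoder} is told the locations and values. The capacities are
\begin{equation}
C_{\mathrm{BEC}}=1-\alpha, \qquad C_{\mathrm{BDC}}=1-\beta .
\end{equation}
Defects can be masked by additive encoding, in which a vector from a fixed linear code is added so that the result agrees with the stuck cells \cite{KT,Tsybakov}. Heegard's partitioned linear block codes combine such masking with error correction \cite{Heegard}.

Kim and Vijaya Kumar \cite{KK14} studied the duality of these channels and merged them into the binary defect and erasure channel (BDEC), in which the normal cells of a BDC are subject to erasure. Its capacity,
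\begin{equation}\label{eq:capacity}
C_{\mathrm{BDEC}}=(1-\alpha)(1-\beta),
\end{equation}
is a case of a formula of Heegard and El Gamal \cite{HE}. The main coding theorem of \cite{KK14}, Theorem~15 there, says that \eqref{eq:capacity} is achieved by a partitioned linear code whose encoder and decoder each solve a system of linear equations. Our purpose is to give a short and complete proof of that theorem.

The argument in \cite{KK14} bounds masking failure by the weight distribution of a dual code, and decoding failure by the weight distribution of a second code. It then imports the existence of codes with nearly binomial weights, conditions on successful masking, and sums over the number of defects, the number of erasures, and the weight. One step uses $\binom{n}{w}/\binom{n-u}{w}\le 1$, which is false for $u\ge1$ and $1\le w\le n-u$. The same authors later gave a shorter argument \cite[Theorem~12 and Remark~15]{KK18}, the simplest earlier one that we know. It combines a separately derived masking estimate with the coding theorem for the BEC, and leaves implicit that one nested pair of codes satisfies both. There are also very short proofs for general channels with state known to the encoder \cite{YAG,LA}. Their codebooks are unstructured, so they give \eqref{eq:capacity} but not the theorem about linear equations.

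Our proof fixes the locations of the defects and erasures first, and asks which \emph{matrices} can fail on them. A matrix can fail only if it has a linear relation among certain rows or among certain columns. Neither condition mentions the message, the stuck-at values, or the word chosen by the encoder. Both kinds of relation can therefore be counted together, in one line, and the decoder need not be analyzed conditionally on the encoder.

We claim no novelty for the counting estimate. It is the standard bound on the rank of a random matrix, in the tradition of \cite{Elias} (see \cite{CS250} for a classroom version), and \cite[Remarks~5 and~12]{KK14} invoke it for the BEC and the BDC separately. Similar rank conditions and nested codes occur in wiretap coding \cite{OW,SM} and in secret sharing from random codes \cite{CCGHV}. The point made here is that this count, applied to one matrix, is the entire proof for the combined channel. As in \cite{KK14}, good matrices are shown to exist and are not constructed explicitly.

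Section~\ref{sec:duality} describes the two kinds of relation. It also gives a counterexample to the duality statement \cite[Theorem~14]{KK14} as printed, together with the correct form from \cite{KK16}. Section~\ref{sec:BDEC} proves the main theorem and derives finite-length bounds. Section~\ref{sec:conclusion} concludes.

\section{Erasures and Defects}\label{sec:duality}

All vectors and matrices are over $\F$. For $\cS\subseteq\{1,\dots,n\}$, a superscript $\cS$ selects the rows indexed by $\cS$. We write $\cU$ for the set of defective cells, $\mathbf{s}^{\cU}$ for their stuck-at values, $\cE$ for the set of erased cells, and $\cV$ for the complement of $\cE$.

A \emph{column relation} of a matrix $A$ is a vector $\mathbf{z}\ne\mathbf{0}$ with $A\mathbf{z}=\mathbf{0}$. A \emph{row relation} is a vector $\mathbf{x}\ne\mathbf{0}$ with $\mathbf{x}^TA=\mathbf{0}$. A matrix with no column relation is one-to-one, and a matrix with no row relation is onto. This is all the linear algebra that the main proof uses.

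\subsection{Binary Erasure Channel}

\emph{Encoding:} The message $\mathbf{m}\in\F^k$ is sent as $G\mathbf{m}$, where the columns of the $n\times k$ matrix $G$ are a basis of a code $\cC$.

\emph{Decoding:} On receiving $\mathbf{y}$, the decoder returns a uniformly chosen solution of $G^{\cV}\widehat{\mathbf{m}}=\mathbf{y}^{\cV}$.

Let $D=1$ if the result is correct and $D=0$ otherwise. Failure requires a \emph{column} relation of $G^{\cV}$.

\subsection{Binary Defect Channel}

\emph{Encoding:} Let $G_1$ be an $n\times k$ matrix, and let $G_0$ be an $n\times l$ matrix whose columns span a code $\cC_0$. The encoder writes $\mathbf{c}=G_1\mathbf{m}+G_0\mathbf{d}$, where $\mathbf{d}\in\F^l$ is any solution of
\begin{equation}\label{eq:enc}
G_0^{\cU}\mathbf{d}=\mathbf{s}^{\cU}+G_1^{\cU}\mathbf{m}.
\end{equation}
The equation says that $\mathbf{c}^{\cU}=\mathbf{s}^{\cU}$, so the memory holds $\mathbf{c}$ unchanged.

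\emph{Decoding:} For this channel $k+l=n$ and $[G_1\;\;G_0]$ is taken to be invertible, so $\mathbf{c}$ determines $\mathbf{m}$.

Let $M=1$ if \eqref{eq:enc} is solvable and $M=0$ otherwise. Failure requires a \emph{row} relation of $G_0^{\cU}$.

\subsection{Duality of Failure Probabilities}

This subsection is not needed for the main theorem. Theorem~14 of \cite{KK14} asserts that $P(D=0)=P(M=0)$ when $\alpha=\beta$ and the codes $\cC$ and $\cC_0^{\perp}$ have the same weight distribution. Its proof treats these two codes as equal, and \cite[Theorem~9]{KK16} makes their equality the hypothesis. We recall that version, with essentially its proof, in order to show that the change is necessary.

\begin{theorem}[\cite{KK16}]\label{thm:duality}
If $\cC=\cC_0^{\perp}$ and $\alpha=\beta$, then $P(D=0)=P(M=0)$.
\end{theorem}

\begin{IEEEproof}
Fix $\cS$ and let $\rho=\rank G_0^{\cS}$. The words of $\cC$ supported in $\cS$ correspond to the $2^{|\cS|-\rho}$ solutions of $\mathbf{x}^TG_0^{\cS}=\mathbf{0}$. Given $\cE=\cS$, the decoder has that many candidates and is right with probability $2^{\rho-|\cS|}$. Given $\cU=\cS$, the right side of \eqref{eq:enc} is uniform, so it lies in the column space of $G_0^{\cS}$ with probability $2^{\rho-|\cS|}$. Finally, $\cE$ and $\cU$ have the same distribution.
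\end{IEEEproof}

\begin{remark}
Equal weight distributions do not suffice. Take the standard pair (see \cite[Ch.~1]{HP})
\begin{equation*}
\cC_a=\langle 110000,\,001100,\,000011\rangle,\qquad
\cC_b=\langle 110000,\,011000,\,111111\rangle .
\end{equation*}
Both have weights $0,2,2,2,4,4,4,6$. Let $N(\cS)$ be the number of codewords supported in $\cS$, so that the conditional probability of success is $1/N(\cS)$. For both codes, $N=1,1,4,8$ on sets of size $0,1,5,6$, respectively. For both, three pairs have $N=2$ and twelve have $N=1$, while three 4-sets have $N=4$ and twelve have $N=2$. However, the numbers of triples with $N=1,2,4$ are $8,12,0$ for $\cC_a$ and $10,9,1$ for $\cC_b$. The sums of $1/N$ over triples are thus $14$ and $14+\frac34$. With $\cC=\cC_a$, $\cC_0^{\perp}=\cC_b$, and $0<\alpha=\beta<1$, Theorem~\ref{thm:duality} applied to $\cC_b$ gives
\begin{equation}
P(D=0)-P(M=0)=\tfrac34\,\alpha^3(1-\alpha)^3>0 .
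\end{equation}
\end{remark}

\section{Binary Defect and Erasure Channel}\label{sec:BDEC}

\subsection{Capacity Achieving Scheme}

Let $\alpha,\beta\in[0,1]$ and $\gamma=\alpha(1-\beta)$. Independently of the message and of the other cells, each cell of the BDEC is defective with probability $\beta$, erased with probability $\gamma$, and intact with probability $1-\beta-\gamma=C_{\mathrm{BDEC}}$. The scheme of \cite{KK14} is specified by an $n\times(k+l)$ matrix $\tG=[G_1\;\;G_0]$. It spends $l$ redundant bits on defects and $r=n-k-l$ on erasures.

\emph{Encoding:} Knowing $\cU$ and $\mathbf{s}^{\cU}$, the encoder solves \eqref{eq:enc} and writes $\mathbf{c}=G_1\mathbf{m}+G_0\mathbf{d}$.

\emph{Decoding:} Knowing only the output $\mathbf{y}$, and hence $\cV$, the decoder solves
\begin{equation}\label{eq:dec}
\tG^{\cV}\begin{bmatrix}\widehat{\mathbf{m}}\\ \widehat{\mathbf{d}}\end{bmatrix}=\mathbf{y}^{\cV}.
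\end{equation}

Call the pattern $(\cU,\cE)$ \emph{safe} for $\tG$ if, for every $\mathbf{m}$ and every $\mathbf{s}^{\cU}$, equation \eqref{eq:enc} is solvable and, whichever solution $\mathbf{d}$ is used, $(\mathbf{m},\mathbf{d})$ is the only solution of \eqref{eq:dec}. Let $\Pf(\tG)$ be the probability that the pattern is not safe. For every message and every rule for choosing solutions, $\Pf(\tG)$ bounds the probability that masking or decoding fails. In particular, it bounds $P(\widehat{\mathbf{m}}\ne\mathbf{m})$.

\begin{theorem}\label{thm:main}
For all nonnegative integers $k,l,r$ with $k+l+r=n$, there is a matrix $\tG$ of rank $k+l$ such that
\begin{equation}\label{eq:main}
\Pf(\tG)\le \mathbb{E}\min\left\{1,\;2^{|\cU|-l}+2^{|\cE|-r}\right\}.
\end{equation}
The right side tends to zero as $n\to\infty$ if, for a fixed $\delta>0$,
\begin{equation}\label{eq:region}
l\ge n(\beta+\delta),\qquad r\ge n(\gamma+\delta).
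\end{equation}
Consequently, the scheme achieves every rate $0<R<C_{\mathrm{BDEC}}$.
\end{theorem}

\begin{IEEEproof}
Fix $(\cU,\cE)$. If $G_0^{\cU}$ has no row relation, then \eqref{eq:enc} is always solvable, and every solution gives $\mathbf{y}^{\cV}=\mathbf{c}^{\cV}$, so $(\mathbf{m},\mathbf{d})$ solves \eqref{eq:dec}. If also $\tG^{\cV}$ has no column relation, then \eqref{eq:dec} has no other solution, and the pattern is safe.

Fill $\tG$ with independent fair bits. A fixed nonzero combination of its rows, or of its columns, is a uniform vector. So each nonzero $\mathbf{x}\in\F^{\cU}$ is a row relation of $G_0^{\cU}$ with probability $2^{-l}$, and each nonzero $\mathbf{z}\in\F^{k+l}$ is a column relation of $\tG^{\cV}$ with probability $2^{-|\cV|}$. By the union bound, the fraction of matrices for which the pattern is not safe is at most
\begin{equation}\label{eq:count}
2^{|\cU|}\,2^{-l}+2^{k+l}\,2^{-|\cV|}=2^{|\cU|-l}+2^{|\cE|-r}.
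\end{equation}
This fraction is also at most $1$. Averaging over patterns shows that \eqref{eq:main} holds for the mean of $\Pf(\tG)$, and hence for some $\tG$. If the bound is below $1$, this matrix has a safe pattern, and uniqueness in \eqref{eq:dec} forces rank $k+l$. Otherwise any matrix of that rank will do.

By the weak law of large numbers, $|\cU|/n\to\beta$ and $|\cE|/n\to\gamma$ in probability. Under \eqref{eq:region}, the quantity \eqref{eq:count} therefore tends to zero in probability, and the bounded expectation in \eqref{eq:main} tends to zero. Finally, if $R<1-\beta-\gamma$, then $k=\lceil nR\rceil$ leaves room for \eqref{eq:region} with $\delta=(1-\beta-\gamma-R)/3$ once $n$ is large.
\end{IEEEproof}

This proves \cite[Theorem~15]{KK14}, for the same range of redundancies $(l,r)$. Table~\ref{tab:proofs} compares the three arguments. Everything below is supplementary.

\begin{table}[t]
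\renewcommand{\arraystretch}{1.3}
\caption{Ingredients of the Proofs for the BDEC}
\label{tab:proofs}
\centering
{\small
\begin{tabular}{|p{2.5cm}|p{4.5cm}|p{3.7cm}|p{3.6cm}|}
\hline
 & \cite[Theorem~15]{KK14} & \cite[Theorem~12]{KK18} & Theorem~\ref{thm:main}\\ \hline\hline
Masking & Two lemmas and the BDC theorem, by dual weights & A separately derived masking estimate & First term of \eqref{eq:count}\\ \hline
Decoding & A weight lemma and a triple sum, given $M=1$ & The BEC coding theorem, given $M=1$ & Second term of \eqref{eq:count}\\ \hline
One matrix for both tasks & A cited weight bound for one code, used for two & Left implicit & The same average\\ \hline
\end{tabular}}
\end{table}

\begin{remark}
For completeness, here is the standard converse. Take any code with a uniform $k$-bit message, and fix the defects, the erasures, and any randomness used by the encoder and decoder. The output can then take at most $2^{n-|\cU|-|\cE|}$ values, so at most that many messages are decoded correctly. The probability of success is thus at most $\mathbb{E}\min\{1,2^{n-|\cU|-|\cE|-k}\}$. This tends to zero if $k\ge nR$ for a fixed $R>C_{\mathrm{BDEC}}$.
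\end{remark}

\begin{remark}
The proof of \eqref{eq:main} uses nothing about the distribution of $(\cU,\cE)$, not even that the sets are disjoint. In the model of \cite{KK18}, where defective cells can also be erased, $|\cE|/n\to\alpha$. Replacing $\gamma$ by $\alpha$ in \eqref{eq:region} then gives \cite[Theorem~12]{KK18}.
\end{remark}

\subsection{Finite-Length Bounds}

The allocation of redundancy between $l$ and $r$ in \cite{KK14} is based on the bound
\begin{equation}\label{eq:finite}
P(\widehat{\mathbf{m}}\ne\mathbf{m})\le 2^{-l}(1+\beta)^n+2^{-r}(1+\gamma)^n,
\end{equation}
which is obtained in Theorem~16 there by approximating two weight distributions by binomial ones. The matrix of Theorem~\ref{thm:main} satisfies \eqref{eq:finite} with no approximation. We insert a parameter in the manner of Gallager \cite{Gallager}.

\begin{corollary}
Any matrix satisfying \eqref{eq:main} satisfies, for every $0<\theta\le1$,
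\begin{equation}\label{eq:theta}
\Pf(\tG)\le 2^{-\theta l}\left(1-\beta+2^{\theta}\beta\right)^n+2^{-\theta r}\left(1-\gamma+2^{\theta}\gamma\right)^n .
\end{equation}
In particular, it satisfies \eqref{eq:finite}. Under \eqref{eq:region}, $\Pf(\tG)$ decays exponentially in $n$.
\end{corollary}

\begin{IEEEproof}
Apply $\min\{1,a+b\}\le a^{\theta}+b^{\theta}$ in \eqref{eq:main}. Since $|\cU|$ and $|\cE|$ are binomial with parameters $(n,\beta)$ and $(n,\gamma)$, this gives \eqref{eq:theta}, and $\theta=1$ gives \eqref{eq:finite}. The function $\log_2(1-p+2^{\theta}p)$ has value $0$ and derivative $p$ at $\theta=0$. For a small fixed $\theta>0$ it is therefore at most $\theta(p+\delta/2)$ for both $p=\beta$ and $p=\gamma$. Under \eqref{eq:region}, each term of \eqref{eq:theta} is then at most $2^{-n\theta\delta/2}$.
\end{IEEEproof}

\begin{remark}
Counting relations also handles the particular codes considered in \cite{KK14}, and so repairs the step mentioned in the introduction. Fix $\tG$ of rank $k+l$, and let $A_w$ and $B_w$ be the weight distributions of its column space and of $\cC_0^{\perp}$. Suppose that
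\begin{equation*}
A_w\le K2^{-r}\binom{n}{w},\qquad B_w\le K2^{-l}\binom{n}{w}\qquad (w\ge1).
\end{equation*}
Column relations of $\tG^{\cV}$ correspond to nonzero words of the column space supported in $\cE$. Condition on $|\cE|=e$ only, and not on $\cU$ or $M$. Then $\cE$ is a uniform $e$-set, so the expected number of these relations is $\sum_{w=1}^{e}A_w\binom{e}{w}/\binom{n}{w}\le K2^{e-r}$. Row relations of $G_0^{\cU}$ correspond to nonzero words of $\cC_0^{\perp}$ supported in $\cU$, and are counted in the same way. Hence
\begin{equation}
\Pf(\tG)\le\mathbb{E}\min\left\{1,K2^{|\cU|-l}\right\}+\mathbb{E}\min\left\{1,K2^{|\cE|-r}\right\}.
\end{equation}
For $K=n$, the value used in \cite{KK14}, this tends to zero under \eqref{eq:region}. For $K=1$ it implies \eqref{eq:finite}.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

Masking can fail only through a row relation, and erasure decoding only through a column relation, in submatrices of the same generator matrix. One union bound over these relations proves that partitioned linear codes achieve the capacity of the BDEC. The same bound gives exponential decay below capacity, and shows that the finite-length estimate used for redundancy allocation is met by an actual code for every choice of $k$, $l$, and $r$.

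\begin{thebibliography}{99}

\bibitem{Elias}
P.~Elias, ``Coding for two noisy channels,'' in \emph{Proc. 3rd London Symp. Inf. Theory}, 1955, pp. 61--76.

\bibitem{KT}
A.~V. Kuznetsov and B.~S. Tsybakov, ``Coding in a memory with defective cells,'' \emph{Probl. Inf. Transm.}, vol.~10, no.~2, pp. 132--138, 1974.

\bibitem{Tsybakov}
B.~S. Tsybakov, ``Additive group codes for defect correction,'' \emph{Probl. Peredachi Inf.}, vol.~11, no.~1, 1975.

\bibitem{Heegard}
C.~Heegard, ``Partitioned linear block codes for computer memory with `stuck-at' defects,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~6, pp. 831--842, 1983.

\bibitem{KK14}
Y.~Kim and B.~V.~K. Vijaya Kumar, ``On the duality of erasures and defects,'' arXiv:1403.1897, 2014.

\bibitem{HE}
C.~Heegard and A.~El Gamal, ``On the capacity of computer memory with defects,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~5, pp. 731--739, 1983.

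\bibitem{KK18}
Y.~Kim and B.~V.~K. Vijaya Kumar, ``Redundancy allocation in finite-length nested codes for nonvolatile memories,'' arXiv:1803.00117, 2018.

\bibitem{YAG}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' arXiv:1303.0696, 2013.

\bibitem{LA}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' arXiv:1812.03616, 2018.

\bibitem{CS250}
``Class 9 exercises,'' CS250/EE387, Stanford University, Winter 2025. \url{https://web.stanford.edu/class/archive/cs/cs250/cs250.1254/InClass/Class9_soln.pdf}

\bibitem{OW}
L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol.~63, no.~10, pp. 2135--2157, 1984.

\bibitem{SM}
A.~Subramanian and S.~W. McLaughlin, ``MDS codes on the erasure-erasure wiretap channel,'' arXiv:0902.3286, 2009.

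\bibitem{CCGHV}
H.~Chen, R.~Cramer, S.~Goldwasser, R.~de Haan, and V.~Vaikuntanathan, ``Secure computation from random error correcting codes,'' in \emph{Proc. EUROCRYPT}, 2007, pp. 291--310.

\bibitem{KK16}
Y.~Kim and B.~V.~K. Vijaya Kumar, ``Duality between erasures and defects,'' arXiv:1602.03536, 2016.

\bibitem{HP}
W.~C. Huffman and V.~Pless, \emph{Fundamentals of Error-Correcting Codes}. Cambridge University Press, 2003.

\bibitem{Gallager}
R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, pp. 3--18, 1965.

\end{thebibliography}

\end{document}
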